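# On Self-Testing of Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

A constrained sampler receives a formula $\varphi$ and a weight function, and should return each solution with probability proportional to its weight. The testers of the Barbarik family check this with few samples. They are sound only for samplers that are *subquery consistent*, a property they cannot verify. With ordinary samples and no such assumption, testing takes exponentially many samples.

We show that the assumption can be removed once the tester supplies the sampler's random bits. Our black-box tester, Mirror, uses the sampler under test as its only solver and trusts none of its answers. It rejects every $\eta$-far sampler, tolerates any error $\varepsilon<\eta$, and also handles targets whose weights cannot be computed. For fixed accuracy, it runs an $s$-bit program $O(s/\log s)$ times on $\varphi$, whatever the number of variables and the tilt. This bound is optimal.

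We then determine exactly when such testing is possible. Samplers for a class of instances can be tested in polynomial time if and only if sampling from that class yields *natural proofs* in the sense of Razborov and Rudich. Thus samplers for NP-hard classes are testable, while samplers for tractable classes are not if one-way functions exist. Finally, the ideal reference sampler can be eliminated if and only if SAT has an instance checker.

## 1 Introduction

Probabilistic inference and software testing both rely on sampling the solutions of a formula according to given weights. The problem is NP-hard, so many of the samplers used in practice are heuristics. Their users need a way to find out whether the output distribution is right.

Meel, Pote and Chakraborty [23] addressed this with Barbarik2, which extends the uniformity tester of [10] to arbitrary weights. It compares a sampler $\mathcal G$ with a slow ideal sampler $\mathcal A$ using $\tilde O(tilt^2/(\eta(\eta-6\varepsilon)^3))$ samples, where $tilt$ is the largest ratio of two weights. Its successor [25] replaces the dependence on the tilt by a linear dependence on the number of variables.

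These testers call $\mathcal G$ on modified formulas and *assume* that the answers are conditional samples from its distribution on the original formula. A sampler that fails on a hard formula and succeeds on the easy modified ones can pass. The authors of [23] leave the verification of this assumption open. They also ask about targets whose relative probabilities cannot be computed, and they discuss the need for an ideal sampler. Behind these issues lies one question: *when can a black-box sampler be tested efficiently, with a verdict that is sound for every sampler?*

We answer this question for testers that may choose the sampler's random bits.

1. **A tester with unconditional soundness (Theorem 1).** Mirror needs neither subquery consistency nor source code. Its sample complexity is independent of the formula and the tilt. It needs either the weights and a constant number of ideal samples, or control of the ideal sampler's random bits and no weights.
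2. **The optimal sample complexity (Theorem 2).** For samplers that are programs of $s$ bits, $\Theta(s/\log s)$ runs are necessary and sufficient.
3. **A characterization of the testable classes (Theorem 3).** Testers exist exactly when correct samplers for the class can be used to tell random truth tables from all truth tables of small circuits.
4. **The role of the ideal sampler (Theorem 4).** Removing it is equivalent to the checkability of SAT, a problem posed by Blum and Kannan [5].

These are complexity-theoretic results. A call to the sampler counts as one step, and Mirror builds formulas whose size is polynomial in the sampler's running time on $\varphi$. We do not claim that present samplers can solve them. Theorem 3 shows that every sound tester must ask cryptographically hard questions.

## 2 Notations and Preliminaries

An *instance* is a CNF formula $\varphi$ on $n$ variables, with solution set $R_\varphi\neq\emptyset$, together with a weight function $\mathtt{wt}$. An *ideal sampler* $\mathcal A$ outputs $\sigma\in R_\varphi$ with probability $q(\sigma)\propto\mathtt{wt}(\sigma)$. A sampler keeps no state between calls.

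**Definition 1 (Runs and subqueries).** In a *run*, the tester supplies all the random bits $r\in\{0,1\}^m$ of $\mathcal G$, called the *seed*. It receives the output $f(r)\in\{0,1\}^n\cup\{\bot\}$ of $\mathcal G$ on the instance under test. In a *subquery*, the tester calls $\mathcal G$ on another formula, and $\mathcal G$ uses its own randomness. On an unsatisfiable formula the answer is arbitrary.

**Definition 2 (Distance and overlap).** Let $p$ be the law of $f(r)$ for uniform $r$. The *distance* of $\mathcal G$ is $\|p-q\|_1$, and its *overlap* is
$$\omega=\sum_y\min(p(y),q(y))=1-\tfrac12\|p-q\|_1 .$$

**Definition 3 (Capable sampler).** $\mathcal G$ is *capable* if, on every satisfiable unweighted CNF formula $\psi$, it returns each solution with probability at least $1/(2|R_\psi|)$.

**Definition 4 (Simple function).** Fix a universal machine with polynomial overhead. For $\pi\in\{0,1\}^s$, let $\pi(r)$ be the output of program $\pi$ on the instance and the seed $r$, or $\bot$ if it takes more than $T$ steps. The function $f$ is *$(s,T)$-simple* if $f=\pi$ for some such $\pi$. Shorter programs may be padded.

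Since the instance is an input to the program, $s$ measures the sampler's code and does not grow with $\varphi$.

### 2.1 Testers without Subquery Consistency

We allow two modes of access to the target.

- In *weight mode*, $\mathtt{wt}$ is a circuit with positive integer values, and the tester receives independent samples from $\mathcal A$.
- In *seed mode*, the tester can make runs of $\mathcal A$, whose output on seed $r\in\{0,1\}^m$ is $g(r)$. The weights need not be computable.

**Definition 5 (Tester).** A *tester* receives the instance and the parameters $m,s,T$, $0\le\varepsilon<\eta<2$ and $\delta\le0.1$. It takes time polynomial in the instance size, $m,s,T$, $1/(\eta-\varepsilon)$ and $\log(1/\delta)$, with each call counted as one step. With probability at least $1-\delta$:

1. It returns ACCEPT if the distance is at most $\varepsilon$, $\mathcal G$ is capable, and $f$ is $(s,T)$-simple. In seed mode, $g$ must be $(s,T)$-simple too.
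2. It returns REJECT if the distance is at least $\eta$.

Item 2 assumes nothing about the size, speed or subqueries of $\mathcal G$. The acceptance guarantee of Barbarik2 concerns samplers that are within a factor $1\pm\varepsilon$ of ideal on all formulas, with $\varepsilon<1/3$. Every such sampler is capable and has distance at most $\varepsilon$.

### 2.2 Natural Proofs and Instance Checkers

To treat samplers for a restricted class of instances, let $\mathcal H$ be any nonempty set of stateless randomized oracles, called *honest helpers*. The main example is the set of samplers that are $\varepsilon$-close to ideal on every instance of the class.

An *$\mathcal H$-tester* is a seed-mode tester whose subqueries go to a helper, with "$\mathcal G$ is capable" replaced by "the helper is in $\mathcal H$". It must be sound for every helper. When a sampler is tested, the helper is the sampler itself.

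**Definition 6 (Natural proofs, after [26]).** $\mathcal H$ *yields natural proofs* if there are $\alpha>0$ and a randomized polynomial-time oracle algorithm $Q$ with the following property. For every helper in $\mathcal H$ and all large $\ell$:

- $Q$ accepts a uniformly random table of $2^\ell$ bits with probability at least $2/3$;
- $Q$ accepts the truth table of any circuit of size at most $2^{\alpha\ell}$ with probability at most $1/3$.

An *instance checker* for SAT [5] is a randomized polynomial-time algorithm with an input $\psi$ and an oracle $P$. It accepts with probability at least $2/3$ if $P$ decides SAT correctly everywhere. It rejects with probability at least $2/3$ if $P$ is wrong on $\psi$.

We use two known results. Neither is needed for Theorems 1 and 2.

**Lemma 1 ([19, 29, 16, 14]).** There are a constant $c$ and an oracle algorithm $\mathsf{Inv}$ such that, for every $F:\{0,1\}^N\to\{0,1\}^N$, $\xi\in(0,1/2)$ and $\ell\ge1$, some distribution $\Gamma$ on tables of $2^\ell$ bits satisfies the following.

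1. Every table in the support of $\Gamma$ has a circuit with $F$-gates of size $(N\ell/\xi)^c$.
2. $\mathsf{Inv}^{F,Q}$ takes time $(N2^\ell/\xi)^c$. If the randomized test $Q$ distinguishes $\Gamma$ from uniform with advantage $1/3$, then for uniform $x$ the pairs $(x,F(x))$ and $(\mathsf{Inv}^{F,Q}(F(x)),F(x))$ are within total variation distance $\xi$.

This is the composition of the reductions from distributionally one-way functions to weak one-way functions, to one-way functions, to pseudorandom generators, and to pseudorandom functions. Each uses the function and the adversary only as oracles, and so is *fully black-box* in the terminology of [27].

**Lemma 2 ([20]).** With a SAT oracle, one can sample the solutions of a satisfiable circuit so that each has probability within a factor $1\pm\xi$ of uniform. The time is polynomial in the circuit size and $1/\xi$.

## 3 Related Work

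Sampler testing grew out of the conditional sampling model [7, 9]. Barbarik and its successors [10, 23, 25] condition on pairs, for which Narayanan [24] gave nearly tight bounds. Later testers condition on subcubes [3] or intervals [4]. In each case, soundness requires the conditional samples to come from the distribution under test.

Interactive proofs for distributions [12, 18] allow an untrusted prover. Even for uniformity, however, the verifier needs a number of samples proportional to the square root of the domain size. Cavalar et al. [8] relate distribution verification to cryptography, with soundness only against efficiently samplable distributions.

The closest earlier results concern distributions given by explicit circuits. There, deciding closeness is complete for statistical zero knowledge [28], and it has Arthur–Merlin protocols for any noticeable gap [2]. Given the source code of both samplers, a sound tester can be assembled from those protocols. Our contribution is the black-box case, its optimal complexity, and the two equivalences. Appendix A credits the techniques we use.

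## 4 An overview of the Mirror Algorithm

Mirror first asks $\mathcal G$ to guess its own code. It then uses the guesses to look for seeds that prove a large overlap.

**A common domain.** In both modes, $p$ and $q$ are the laws of two functions $f$ and $g$ of a uniform point in a set $D\subseteq\{0,1\}^d$. In seed mode, $D=\{0,1\}^m$. In weight mode,
$$D=\{(r,\sigma,i): r\in\{0,1\}^m,\ \sigma\in R_\varphi,\ 0\le i<\mathtt{wt}(\sigma)\},$$
with $f(r,\sigma,i)=f(r)$ and $g(r,\sigma,i)=\sigma$. Programs act on the component $r$. One ideal sample gives one uniform point of $D$, and membership in $D$ is easy to check. We ignore the negligible error of drawing uniform integers with fair coins.

**Learning.** After some runs, Mirror asks $\mathcal G$ for $L$ random programs that agree with the observed outputs. It is enough that *some* program in this list is right on a typical seed. An output that the list is likely to miss eliminates all but a $1/\sqrt L$ fraction of the remaining programs. This is the source of the factor $1/\log s$.

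**Matching.** Mirror draws a secret point $z\in D$ and reveals $y=g(z)$. It then reveals a hash of $z$ bit by bit, until few candidate preimages of $y$ share those bits. It checks the candidates by real runs. A high score requires that the secret point is found, and that $f$ has about as many preimages there as $g$. Wrong answers to subqueries cannot raise the expected score above the overlap.

The parameters are
$$\tau=\frac{\eta-\varepsilon}{14},\qquad L=\Big\lceil\sqrt s+4\ln^2\frac{50}\tau\Big\rceil,\qquad R=\Big\lceil\frac{100s}{\tau\log_2L}\Big\rceil,$$
$$M=\Big\lceil\frac{16L}{\tau^3}\Big\rceil,\qquad t=\Big\lceil\frac2{\tau^2}\Big\rceil,\qquad \kappa=\Big\lceil\log_2\frac{2(d+1)(M+1)}\tau\Big\rceil .$$
For a list $\mathcal L$ of programs, the *candidates* for $y$ are
$$S_y=\{z\in D:\pi(z)=y\text{ for some }\pi\in\mathcal L\}.$$

To "ask $\mathcal G$ for an element" of a set is to make a subquery on the Tseitin encoding of a circuit for that set. The solutions of this formula are in bijection with the set. We write $h_j$ for the first $j$ output bits of $h$.

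```
Algorithm 1  Mirror
1: 𝓛 ← Learn(f)
2: in seed mode, add Learn(g) to 𝓛; in weight mode, add g itself
3: X̄ ← the average of t independent calls of Match
4: if X̄ > 1 − η/2 + τ then return ACCEPT else return REJECT

Algorithm 2  Learn(f)
1: choose j uniformly from {0, …, R−1}
2: make runs on independent uniform seeds r_1, …, r_j
3: P_j ← {π ∈ {0,1}^s : π(r_i) = f(r_i) for all i ≤ j}
4: ask G for an element of P_j, L times
5: return the L answers, each read as an s-bit program

Algorithm 3  Match
1: draw z uniformly from D;  y ← g(z)
2: draw a uniformly random affine map h : {0,1}^d → {0,1}^d
3: for j = 0 to d
4:     E ← List({z' ∈ S_y : h_j(z') = h_j(z)})
5:     if |E| ≤ M then
6:         U ← {z' ∈ E : g(z') = y};  V ← {z' ∈ E : f(z') = y}
7:         return min(1, |V|/|U|) if z ∈ U, and 0 otherwise
8: return 0

Algorithm 4  List(C)
1: E ← ∅
2: repeat: ask G for an element of C \ E, and add it to E if it is one
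3: until |E| = M+1, or κ consecutive answers were not added
4: return E
```

### 4.1 Theoretical Analysis

**Theorem 1.** Let $\gamma=\eta-\varepsilon$ and $s\ge2$. In either mode, the majority verdict of $O(\log(1/\delta))$ executions of Mirror is a tester. The number of runs of $\mathcal G$ is
$$O\left(\Big(\frac{s}{\gamma\log s}+\frac{\sqrt s+\log^2(4/\gamma)}{\gamma^5}\Big)\log\frac1\delta\right).$$
In seed mode, the same bound holds for the runs of $\mathcal A$. In weight mode, the tester draws $O(\gamma^{-2}\log(1/\delta))$ ideal samples.

Seed mode does not use the meaning of the outputs. It therefore covers projected sampling and marginals of latent-variable models. The proof is in Appendix B.

## 5 Evaluation

We evaluate Mirror by asking whether each of its resources is needed.

- **RQ1.** Can a tester use fewer runs, or do without choosing seeds?
- **RQ2.** Can it use easier subqueries?
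- **RQ3.** Can it do without the ideal sampler?

Throughout, $\delta=0.1$, and $\varphi_n$ is the instance with $n$ variables, no clauses and unit weights. The proofs are in Appendix C.

**RQ1.** The answer to both parts is no.

**Theorem 2.** Fix $0\le\varepsilon<\eta<2$. In either mode, the following hold even with unlimited time, subqueries and access to $\mathcal A$.

(a) Every tester makes $\Omega(s/\log s)$ runs of $\mathcal G$ in the worst case, for some $T=\mathrm{poly}(s)$.

(b) If $\mathcal G$ chooses its own seeds and keeps them hidden, then $\Omega(2^{n/2})$ samples are needed, even for $s=O(1)$.

**RQ2.** The power that subqueries must provide can be identified exactly.

**Theorem 3.** For every set $\mathcal H$ of honest helpers, the following are equivalent.

(a) There is an $\mathcal H$-tester for all instances and all $\varepsilon<\eta$.

(b) There is an $\mathcal H$-tester for the instances $\varphi_n$, with $\varepsilon=0$ and some fixed $\eta<2$.

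(c) $\mathcal H$ yields natural proofs.

Having a small circuit is an NP property of a truth table. Hence (c) holds whenever the honest helpers allow one to decide SAT.

This includes capable samplers that accept only 2-CNF or only Horn formulas, because both classes express independent sets. The standard reduction replaces each vertex of a $v$-vertex graph by $v+2$ copies. At least $3/4$ of the independent sets then project to a maximum independent set of the original graph.

In contrast, suppose that $\mathcal H$ contains a polynomial-time helper, as it does for systems of XOR constraints. Then (c) and Lemma 1 give an efficient inverter for every polynomial-time function. So if one-way functions exist, samplers for tractable classes cannot be tested.

**RQ3.** This question is equivalent to a classical one.

**Theorem 4.** Fix $0\le\varepsilon<\eta<2$. There is a weight-mode tester that draws no ideal samples if and only if SAT has an instance checker.

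To our knowledge, the checkability of SAT [5, 22] remains open.

## 6 Conclusion

Once the tester controls the seeds, subquery consistency, bounded tilt and computable weights are all unnecessary. The number of runs is governed by the length of the sampler's code. The computation needed is exactly that of a natural proof, and a sampler for an NP-hard class can supply it without being trusted.

The lower bounds use samplers whose dependence on the seed is deliberately scrambled. It remains to find natural families of samplers for which the search in Match is easy in practice. Its soundness holds for any search method.

## Broader Impact

An ACCEPT verdict concerns one instance and truly random seeds. It does not certify the sampler on other instances, or with a different source of randomness.

## References

[1] E. Allender, H. Buhrman, M. Koucký, D. van Melkebeek, D. Ronneburger. Power from random strings. *SIAM J. Comput.*, 2006.

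[2] N. Bhatnagar, A. Bogdanov, E. Mossel. The computational complexity of estimating MCMC convergence time. *RANDOM*, 2011.

[3] R. Bhattacharyya, S. Chakraborty, Y. Pote, U. Sarkar, S. Sen. Testing self-reducible samplers. *AAAI*, 2024.

[4] R. Bhattacharyya, S. Chakraborty, Y. Pote, U. Sarkar, S. Sen. Instance dependent testing of samplers using interval conditioning. arXiv:2512.06458.

[5] M. Blum, S. Kannan. Designing programs that check their work. *J. ACM*, 1995.

[6] N. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, C. Tamon. Oracles and queries that are sufficient for exact learning. *JCSS*, 1996.

[7] C. Canonne, D. Ron, R. Servedio. Testing probability distributions using conditional samples. *SIAM J. Comput.*, 2015.

[8] B. Cavalar, E. Goldin, M. Gray, T. Hiroka, T. Morimae. On cryptography and distribution verification, with applications to quantum advantage. Preprint, 2025.

[9] S. Chakraborty, E. Fischer, Y. Goldhirsh, A. Matsliah. On the power of conditional samples in distribution testing. *SIAM J. Comput.*, 2016.

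[10] S. Chakraborty, K. S. Meel. On testing of uniform samplers. *AAAI*, 2019.

[11] M. Charikar, C. Pabbaraju. A characterization of list learnability. *STOC*, 2023.

[12] A. Chiesa, T. Gur. Proofs of proximity for distribution testing. *ITCS*, 2018.

[13] L. Fortnow. The complexity of perfect zero-knowledge. *STOC*, 1987.

[14] O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. *J. ACM*, 1986.

[15] S. Goldwasser, M. Sipser. Private coins versus public coins in interactive proof systems. *STOC*, 1986.

[16] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.

[17] D. Haussler, M. Kearns, R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 1994.

[18] T. Herman, G. Rothblum. Verifying the unseen: interactive proofs for label-invariant distribution properties. *STOC*, 2022.

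[19] R. Impagliazzo, M. Luby. One-way functions are essential for complexity based cryptography. *FOCS*, 1989.

[20] M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.*, 1986.

[21] M. Luby, C. Rackoff. How to construct pseudorandom permutations from pseudorandom functions. *SIAM J. Comput.*, 1988.

[22] M. Mahmoody, D. Xiao. On the power of randomized reductions and the checkability of SAT. *CCC*, 2010.

[23] K. S. Meel ⓡ Y. Pote ⓡ S. Chakraborty. On testing of samplers. *NeurIPS*, 2020.

[24] S. Narayanan. On distribution testing in the conditional sampling model. arXiv:2007.09895.

[25] Y. Pote ⓡ K. S. Meel. On scalable testing of samplers. *NeurIPS*, 2022.

[26] A. Razborov, S. Rudich. Natural proofs. *JCSS*, 1997.

[27] O. Reingold, L. Trevisan, S. Vadhan. Notions of reducibility between cryptographic primitives. *TCC*, 2004.

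[28] A. Sahai, S. Vadhan. A complete problem for statistical zero knowledge. *J. ACM*, 2003.

[29] A. Yao. Theory and applications of trapdoor functions. *FOCS*, 1982.

# Appendix

## A Relationship of Mirror with Interactive Proofs and Learning

Match combines two classical ideas. Exhibiting elements in a random hash cell proves that a set is large [15], and guessing a secret element proves that it is small [13]. We apply both in the same cell, so neither a probability nor the total weight has to be estimated.

Learn is the Gibbs rule analyzed in [17], used to produce a list as in list learning [11]. Sampling consistent hypotheses with an NP oracle appears in [6].

Natural properties were used to invert functions in [26, 1]. Our hard instances are two rounds of a Feistel network [21].

## B Proof of Correctness of Mirror

Theorem 1 follows by majority vote from three lemmas about a single execution.

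**Lemma 3.** Under the conditions of item 1 of Definition 5, Mirror accepts with probability at least $0.9$.

**Lemma 4.** If the distance is at least $\eta$, Mirror rejects with probability at least $0.9$.

**Lemma 5.** Mirror takes polynomial time and makes at most $R+t(M+1)$ runs of each sampler. In weight mode it draws $t$ ideal samples.

We write $X$ for the output of Match. A *cell of level $j$* is a set $\{z\in D:h_j(z)=v\}$ with $v\in\{0,1\}^j$. The values of $h$ at distinct points are uniform and pairwise independent. A call List$(C)$ is *exact* if it returns $\min(M+1,|C|)$ elements.

### B.1 Proof of Lemma 3

We analyze Learn and Match in turn. The *miss rate* of a list is the fraction of seeds $r$ on which none of its programs outputs $f(r)$.

**Lemma 6.** If $\mathcal G$ is capable and $f$ is $(s,T)$-simple, then Learn$(f)$ has miss rate at most $\tau$ with probability at least $0.96$.

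*Proof.* Imagine that all of $r_1,\dots,r_R$ are drawn, and put $\beta_i=|P_{i+1}|/|P_i|$. Since $|P_0|=2^s$ and $P_R\ne\emptyset$, we have $\prod_{i<R}\beta_i\ge2^{-s}$. So at most $2s/\log_2L$ indices have $\beta_i<L^{-1/2}$.

The seed $r_{j+1}$ is uniform and independent of the list. Given $j$ and all the seeds, each of the $L$ answers lies in $P_{j+1}$ independently with probability at least $\beta_j/2$. The expected miss rate is therefore at most
$$\mathbb E\,(1-\beta_j/2)^L\le\frac{2s}{R\log_2L}+e^{-\sqrt L/2}\le\frac\tau{50}+\frac\tau{50}.$$
Markov's inequality completes the proof. ∎

**Lemma 7.** Let $(S_y)$ be any subsets of $D$ with $\sum_y|S_y|\le2L|D|$. Suppose that $z\in S_{f(z)}$ for all but a $\tau$ fraction of $z\in D$, and likewise for $g$. If List is always exact, then $\mathbb EX\ge\omega-4\tau$.

*Proof.* For $C\subseteq D$, put
$$a_y(C)=|g^{-1}(y)\cap S_y\cap C|,\qquad b_y(C)=|f^{-1}(y)\cap S_y\cap C|.$$
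Let $u_y=\min(a_y(D),b_y(D))$. By the hypothesis on $f$ and $g$,
$$(\omega-2\tau)|D|\le\sum_yu_y\le|D|.\tag{1}$$

Fix $h$. For each $y$, Match stops in the maximal cells that contain at most $M$ elements of $S_y$. In such a cell $C$, the scores of the points of $g^{-1}(y)$ add up to $\min(a_y(C),b_y(C))$.

Let $j_y$ be the least $j\ge0$ with $|S_y|2^{-j}\le\tau M$. Then $j_y\le d$. Call a cell of level $j_y$ *crowded* if it contains more than $M$ elements of $S_y$. Every uncrowded cell lies inside a stopping cell, and a minimum of sums is at least the sum of the minima. Hence
$$\sum_{z\in D}X(z)\ \ge\ \sum_y\sum_{C\text{ of level }j_y}\min(a_y(C),b_y(C))\ -\ \sum_y\sum_{C\text{ crowded}}a_y(C).\tag{2}$$

Now take the expectation over $h$. A point of $S_y$ shares its cell of level $j_y$ with at most $\tau M$ other points of $S_y$ on average. Its cell is therefore crowded with probability at most $\tau$. So the subtracted term in (2) has expectation at most $\tau|D|$.

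For the first term, an output $y$ with $j_y=0$ or $u_y=0$ contributes exactly $u_y$. For any other $y$, fix a hash value, and let $a$ and $b$ be the two counts in its cell. Each count has variance at most its mean. The smaller mean is $\mu=u_y2^{-j_y}$. Thus
$$\mathbb E\min(a,b)\ \ge\ \mu\,\mathbb E\Big[1-\Big|\frac a{\mathbb Ea}-1\Big|-\Big|\frac b{\mathbb Eb}-1\Big|\Big]\ \ge\ \mu-2\sqrt\mu .$$
Summing over hash values, $y$ contributes at least $u_y-2\sqrt{2^{j_y}u_y}$.

By minimality, $2^{j_y}<2|S_y|/(\tau M)$ for these $y$. By Cauchy–Schwarz and (1), the total loss is at most
$$\sqrt{\frac8{\tau M}}\ \sum_y\sqrt{|S_y|\,u_y}\ \le\ \sqrt{\frac{16L}{\tau M}}\ |D|\ \le\ \tau|D|.$$
Substituting into (2) and using (1) gives $\mathbb EX\ge\omega-4\tau$. ∎

*Proof of Lemma 3.* The list $\mathcal L$ has at most $2L$ members, so $\sum_y|S_y|\le2L|D|$. By Lemma 6, the hypotheses of Lemma 7 on $f$ and $g$ hold with probability at least $0.92$. Fix such a list.

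Whenever $C\setminus E$ is nonempty, a capable sampler returns one of its elements with probability at least $1/2$. So a call of Match differs from one with exact listing with probability at most $(d+1)(M+1)2^{-\kappa}\le\tau/2$. Since $0\le X\le1$,
$$\mathbb EX\ \ge\ \omega-5\tau\ \ge\ 1-\frac\varepsilon2-5\tau\ =\ 1-\frac\eta2+2\tau .$$
By Hoeffding's inequality, Mirror then rejects with probability at most $e^{-2t\tau^2}\le e^{-4}<0.02$. ∎

### B.2 Proof of Lemma 4

Fix the list $\mathcal L$, the map $h$, and all the randomness used in answering subqueries. These are independent of $z$.

Up to line 6, Match depends on $z$ only through $y$ and the bits of $h(z)$ revealed so far. Thus, for each $y$, the cells in which it stops are pairwise disjoint. Each stopping cell $C$ determines sets
$$U\subseteq g^{-1}(y)\cap C,\qquad V\subseteq f^{-1}(y)\cap C.$$
These inclusions hold whatever $\mathcal G$ answers, because Mirror checks them itself.

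The scores of the points of $g^{-1}(y)\cap C$ add up to $\min(|U|,|V|)$. Summing over the disjoint cells, and then over $y$,
$$\sum_{z\in D}X(z)\ \le\ \sum_y\min\big(|g^{-1}(y)|,|f^{-1}(y)|\big)\ =\ \omega|D| .$$
Hence $\mathbb EX\le\omega\le1-\eta/2$ for every list. By Hoeffding's inequality, Mirror accepts with probability at most $e^{-4}$. ∎

### B.3 Proof of Lemma 5

Learn makes fewer than $R$ runs. Each call of Match draws one point of $D$, and evaluates $f$ and $g$ at no more than $M+1$ points each.

Every set passed to $\mathcal G$ has a circuit of polynomial size. The circuit consists of polynomially many $T$-step simulations, a membership test for $D$, an affine map and comparisons. It does not call $f$, so List checks the answers without making runs. The number of subqueries is at most $2L+t(d+1)(M+1)\kappa$. ∎

## C Proofs for Section 5

### C.1 A Hard Family

Let $n$ be even, and identify $\{0,1\}^n$ with the field $\mathbb F$ of size $2^n$. For $a\in\mathbb F$ and $u:\mathbb F\to\mathbb F$, put
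$$f_{a,u}(r_1,r_2)=r_2+u(r_1+ar_2).$$
The map $(r_1,r_2)\mapsto(r_1+ar_2,r_2)$ is a bijection. So the output of $f_{a,u}$ is exactly uniform, and it has distance $0$ on $\varphi_n$. In seed mode we take $g(r_1,r_2)=r_2$.

**Lemma 8.** Let $a$ be uniform. Independently, let the values of $u$ be uniform and $k$-wise independent. Suppose that $\eta\le2-2^{1-n/2}$, and that subqueries are answered by a fixed helper. Then a tester that makes at most $k$ runs accepts $f_{a,u}$ with probability at most $0.1+k^22^{-n/2}$.

*Proof.* We may assume that the seeds queried are distinct. Since $u$ is evaluated at no more than $k$ points, we may take it to be fully random.

Consider the reference experiment in which every run returns an independent uniform string. The answers of $f_{a,u}$ can be coupled with it until two seeds give the same value of $r_1+ar_2$. In the reference experiment the seeds are independent of $a$, and two distinct seeds collide for at most one $a$. So the two experiments are within total variation distance $\binom k22^{-n}$.

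Next let $f^*$ be the composition of two independent random functions $\mathbb F^2\to[2^{n/2}]\to\mathbb F$. Its answers are uniform and independent until the inner function has a collision. They are therefore within $\binom k22^{-n/2}$ of the reference experiment.

Every $f^*$ takes at most $2^{n/2}$ values, so its distance is at least $2-2^{1-n/2}\ge\eta$. It is accepted with probability at most $0.1$, and the triangle inequality gives the claim. ∎

### C.2 Proof of Theorem 2

(a) Let $k=\lfloor c_0s/\log s\rfloor$ and $n=2\lceil3\log_2k\rceil$. Let $u$ be a random polynomial of degree less than $k$ over $\mathbb F$, and answer all subqueries ideally.

The function $f_{a,u}$ has a program of $O(kn)$ bits that takes time $\mathrm{poly}(s)$. For a small constant $c_0$ it is $(s,T)$-simple, so it must be accepted with probability at least $0.9$. With at most $k$ runs, Lemma 8 bounds this probability by $0.1+1/k$. This is a contradiction for large $s$.

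(b) This is the usual birthday argument. Compare the sampler that outputs its seed with one that is uniform on a random set of $\rho2^n$ strings, where $\rho\le1-\eta/2$ is a fixed power of two. Both answer subqueries ideally.

The first must be accepted and the second rejected. Conditioned on having no repetition, their sample sequences have the same law. Among $o(2^{n/2})$ samples, a repetition has probability $o(1)$. ∎

### C.3 Proof of Theorem 3

That (a) implies (b) is immediate.

**(b) implies (c).** There is a constant $c_1$ such that, on $\varphi_n$ with $m=2n$ and $s=T\ge2n$, the tester takes at most $T^{c_1}$ steps. Given a table of $2^\ell$ bits, put
$$n=2\lfloor\ell/4\rfloor,\qquad T=\lfloor2^{n/(8c_1)}\rfloor.$$
Define $u:\mathbb F\to\mathbb F$ by letting the $i$th bit of $u(x)$ be the table entry at index $(x,i,0,\dots,0)$.

The algorithm $Q$ chooses $a$ at random and executes the tester on $f_{a,u}$, passing subqueries to the helper. It accepts exactly when the tester rejects. This takes time polynomial in $2^\ell$.

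Suppose that the table has a circuit of size $2^{\alpha\ell}$, for a small enough constant $\alpha$. For large $\ell$, the function $f_{a,u}$ is then $(T,T)$-simple, and it has distance $0$. So $Q$ accepts with probability at most $0.1$.

For a random table, Lemma 8 applies with $k=T^{c_1}\le2^{n/8}$. So $Q$ accepts with probability at least $0.9-2^{-n/4}$.

**(c) implies (a).** We execute Mirror in seed mode without Learn, taking
$$S_y=f^{-1}(y)\cup g^{-1}(y).$$
These sets satisfy the hypotheses of Lemma 7, and membership in them is checked by runs. It remains to implement List.

Write $f_0=g$ and $f_1=f$, and define
$$F(b,z,h,j)=\big(f_b(z),\,h,\,j,\,h_j(z)\big).$$
Encode $j$ so that each value in $\{0,\dots,d\}$ has probability at least $1/(2(d+1))$. Pad the input and output to a common length $N$. The tester can evaluate $F$ with one run.

At level $j$, List obtains its answers by calling $\mathsf{Inv}^{F,Q}$ on $(y,h,j,h_j(z))$ and taking the second component. It gives up after $2(M+1)\kappa$ consecutive failures instead of $\kappa$. One call of Match then makes at most $K=2(d+1)(M+1)^2\kappa$ calls of $\mathsf{Inv}$. Put
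$$\xi=\frac{\tau}{8(d+1)K}.$$

If $f$ and $g$ are $(s,T)$-simple, then $F$ has an ordinary circuit of a known polynomial size $B$. The tester does not need this circuit. It chooses $\ell$ large enough for Definition 6, with
$$2^{\alpha\ell}\ge B\,(N\ell/\xi)^c.$$
A logarithmic $\ell$ suffices, so the tester takes polynomial time.

*Soundness.* List still depends on $z$ only through $y$ and $h_j(z)$, and its answers are still checked. The proof of Lemma 4 applies unchanged.

*Completeness.* Suppose that $f$ and $g$ are simple and the helper is honest. Every table in the support of $\Gamma$ has a circuit of size at most $2^{\alpha\ell}$. So $Q$ distinguishes $\Gamma$ from uniform with advantage $1/3$, and $\mathsf{Inv}$ has error at most $\xi$.

The input to $\mathsf{Inv}$ at level $j$ is distributed as $F(x)$ conditioned on $b=0$ and on that value of $j$. This event has probability at least $1/(4(d+1))$. On average over the input, each answer is therefore within $4(d+1)\xi$ of a uniform preimage. Replacing all $K$ potential answers by independent uniform preimages changes $\mathbb EX$ by at most $\tau/2$.

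With uniform preimages, each element of the set $C$ being listed is returned with probability at least $1/(2|C|)$. While $|E|\le M$ and $E\ne C$, a call finds a new element with probability at least
$$\frac{|C|-|E|}{2|C|}\ \ge\ \frac1{2(M+1)}.$$
So all calls of List are exact, except with probability $(d+1)(M+1)e^{-\kappa}\le\tau/2$.

Lemma 7 now gives $\mathbb EX\ge\omega-5\tau$, and acceptance follows as in Lemma 3. ∎

### C.4 Proof of Theorem 4

**From a checker to a tester.** Let $P(\psi)=1$ if one of $2|\psi|+10$ subqueries on $\psi$ returns a solution, and $P(\psi)=0$ otherwise. Here $|\psi|$ is the length of $\psi$ in bits. Each value is computed when first needed and then stored, so $P$ may be regarded as a function fixed in advance. If $\mathcal G$ is capable, a union bound shows that $P$ is correct on all formulas with probability at least $0.99$.

Execute Mirror in weight mode, generating its $t$ points of $D$ by Lemma 2 with oracle $P$ and $\xi=0.01/t$. Verify each oracle answer with the checker, amplified so that its total error probability is at most $0.01$. Return REJECT if any check fails. Mirror's own subqueries are fresh calls.

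For any $\mathcal G$, except with probability $0.01$, either a check fails or the points are those that a true SAT oracle would produce. Those are jointly within total variation distance $0.01$ of independent uniform points. For a capable $\mathcal G$, with probability at least $0.98$, $P$ is correct and no check fails.

Both error probabilities are thus at most $0.13$, and a majority vote reduces them to $\delta$.

**From a tester to a checker.** Let $P$ and $\psi$ be given. If $P$ declares $\psi$ satisfiable, search for a solution by self-reduction, and accept exactly when one is found.

Otherwise, choose a constant $k$ with $2-2^{1-k}\ge\eta$. Introduce a variable $b$ and $k$ further variables. Form an unweighted formula $\varphi$ as follows:

- add the literal $\neg b$ to every clause of $\psi$;
- add the clause $b\vee\neg v$ for every variable $v\ne b$.

The all-zero assignment satisfies $\varphi$. It is the only solution if $\psi$ is unsatisfiable. If $\psi$ is satisfiable, there are at least $2^k$ others.

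Let $\mathcal G$ always output the all-zero assignment on $\varphi$. On other formulas, let it use the algorithm of Lemma 2 with oracle $P$ and $\xi=1/2$, cut off at its time bound. Execute the tester on $\mathcal G$ and $\varphi$, with a constant $s$ and a polynomial $T$, and return its verdict.

If $P$ is correct everywhere, then $\mathcal G$ is capable, simple on $\varphi$, and at distance $0$, so the checker accepts with probability at least $0.9$. If $P$ is wrong on $\psi$, the distance is at least $2-2^{1-k}\ge\eta$, so the checker rejects with probability at least $0.9$. ∎
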